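# Root-$n$ Estimation of Short Panel Data Models with Interactive Fixed Effects under Unknown Sorting

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies a linear model with $R$ interactive fixed effects in which each of $n$ units is seen in $m$ out of $T$ periods. The number $m$ is fixed and may be as small as $2R+1$. The number $T$ may be proportional to $n$, so that a typical period also holds a bounded number of observations. Units may sort into periods on their loadings and covariates by an unknown mechanism, and errors may be arbitrarily dependent within a unit. Neither loadings, factors nor selection probabilities can then be estimated consistently. The main result is that the slope coefficients can still be estimated at rate $\sqrt n$, with a centred normal limit and feasible confidence intervals, once $n/T$ exceeds a constant. A lower bound shows that, below another constant, no consistent estimator exists.

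## 1 Introduction

This paper concerns panels that are short in both directions. Unit $i=1,\dots,n$ is observed in periods $t_{i1}<\dots<t_{im}$ from $\{1,\dots,T\}$, with outcomes
$$
y_{ij}=x_{ij}^\top\beta+\lambda_i^\top f_{t_{ij}}+\varepsilon_{ij},\qquad j=1,\dots,m. \tag{1.1}
$$
The covariates $x_{ij}\in\mathbb R^K$ are observed. The loadings $\lambda_i\in\mathbb R^R$, the factors $f_t\in\mathbb R^R$ and the errors are not. Interest lies in $\beta$.

When $T=m$ this is the usual short panel, but the periods need not be dates. With workers as units, firms as periods, $\lambda_i=(\alpha_i,1)^\top$ and $f_t=(1,\psi_t)^\top$, it is the model of Abowd, Kramarz and Margolis (1999). Unrestricted factors add complementarities. In such data most firms are small, and workers are not allocated to them at random.

Higgins (2021) treats the balanced model by projecting it on the column space of the covariates. This gives $\sqrt n$ consistent and asymptotically unbiased estimates with $T$ fixed, despite serial dependence. He stresses that incidental parameters remain in the time dimension. With $T$ fixed they are harmless, because each period is observed $n$ times. The question taken up here is whether the slope can still be estimated when the time dimension has an incidental parameter problem (Neyman and Scott, 1948) as severe as that of the cross-section.

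Earlier work takes one of two routes. The first lets the number of observations per period diverge. This is so in Pesaran (2006), Bai (2009) and Moon and Weidner (2015), and in the short-panel methods of Holtz-Eakin, Newey and Rosen (1988) and Ahn, Lee and Schmidt (2013). It is also so in work on incomplete panels by Bonhomme, Lamadon and Manresa (2019), Lei and Ross (2023), Su, Wang and Wang (2025) and Czarnowske and Stammann (2026). Cao, Liang and Valiant (2023) recover factors from two entries per unit, but use uniform sampling and of order $T\log T$ units.

The second route removes the effects exactly. For additive effects this works in sparse data (Jochmans and Weidner, 2019; Verdier, 2020). Crippa (2026) allows bounded degrees in a model with one complementarity parameter, provided a growing number of pairs of units share two periods. In the designs studied here, with $T$ proportional to $n$, the expected number of such pairs is bounded.

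This paper shows that neither large periods nor short cycles are needed. Theorems 1 and 2 give $\sqrt n$ consistency and centred normality whenever $n/T$ exceeds a constant, without knowledge of, or a model for, the selection probabilities. Theorem 3 shows that a condition on $n/T$ is necessary. The identifying conditions are versions of those of Higgins (2021), although here units are independent and covariates bounded. The results establish what is statistically possible: the estimator is not designed for fast computation and the constants are not optimised.

Several ingredients are borrowed. Estimating the terms of a long expansion by U-statistics follows Robins, Li, Tchetgen and van der Vaart (2008), and Bonhomme, Jochmans and Weidner (2024) apply higher-order orthogonality to fixed effects. Sums over self-avoiding structures of logarithmic size come from community detection (Massoulié, 2014; Hopkins and Steurer, 2017). The preliminary step uses the cut norm (Frieze and Kannan, 1999; Guédon and Vershynin, 2016). The new element is an expansion of infinite order that never asks for more than a fixed number of units from the same period.

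**Outline**: Section 2 describes the approach. Section 3 gives the assumptions and a preliminary estimate. Section 4 derives the expansion and Section 5 the main results. Section 6 contains the lower bound and a dynamic extension. Section 7 concludes. Proofs are in the appendix.

**Notation**: $|\cdot|$ is the Euclidean or spectral norm, $\mu_r(A)$ the $r$-th largest eigenvalue, $\operatorname{adj}A$ the adjugate and $A^+$ the Moore–Penrose inverse. $P_A$ projects on the columns of $A$, $M_A=I-P_A$, and $e_j$ is the $j$-th coordinate vector. For a vector-valued function $g$ on $\{1,\dots,T\}$, $\|g\|_p^p=T^{-1}\sum_t|g_t|^p$, and $\langle\cdot,\cdot\rangle$ is the inner product for $p=2$. For $S=\{t_1<\dots<t_m\}$, the matrix $g_S$ has rows $g_{t_j}^\top$. An operator *has a bounded kernel* if it maps $g$ to $T^{-1}\sum_sk(t,s)g_s$ with $k$ bounded. "Bounded" and $\lesssim$ refer to constants depending only on $m,K,R$ and the constants $c,C,B$ introduced below.

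## 2 Estimation Approach

### 2.1 Transformation

Drop the index $i$ and write the data of a unit as $W=(S,X,y)$, so that $y=X\beta+F_S\lambda+\varepsilon$ with $F=(f_1,\dots,f_T)^\top$. Let $\tilde F$ be a preliminary value of $F$. Given $b\in\mathbb R^K$, scalars $l_t$ and vectors $r_t\in\mathbb R^R$, let $Z$ be the $m\times(R+1)$ matrix with rows
$$
\big(l_{t_j}(y_j-x_j^\top b),\ r_{t_j}^\top\big),
$$
and for $v\in\mathbb R^m$ define
$$
D(v,Z)=\det\big((v,\tilde F_S)^\top Z\big).
$$
This is linear in the first column of $Z$ and, by the Cauchy–Binet formula, affine in each row.

Suppose that $b=\beta$ and that every row has $r=lAf$, for one $R\times R$ matrix $A$ and arbitrary scalars $l$. Under strict exogeneity, $\mathbb E[Z\mid S,X,\lambda]=\operatorname{diag}(l)F_S(\lambda,A^\top)$ has rank at most $R$. Hence
$$
\mathbb E\,D(v,Z)=0\quad\text{for every bounded function } v \text{ of } (S,X). \tag{2.1}
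$$
This is a form of quasi-differencing, and it holds however units sort. Below, a unit's outcomes enter only through cross-products with its covariates and a constant, as in the projected model of Higgins (2021). This is why their serial dependence is irrelevant.

The polynomial matrix
$$
N(A)=\det(A^\top A)I-A\operatorname{adj}(A^\top A)A^\top=\det(A^\top A)M_A
$$
will recur. With $N_S=N(F_S)$ and $\tilde N_S=N(\tilde F_S)$, the Schur complement formula gives
$$
D\big(v,(p,\tilde F_S)\big)=v^\top\tilde N_Sp. \tag{2.2}
$$

### 2.2 Avoiding Division

Given the other factors, (2.1) yields $R$ linear equations for $f_t$. Their coefficients are expectations over the units seen in period $t$, and depend on the unknown selection probabilities. With a bounded number of such units, a polynomial of fixed degree in these coefficients can be estimated without bias, but a ratio cannot.

The scalars $l_t$ remove the need for ratios. Condition (2.1) remains exact if $r_t$ and $l_t$ are the numerator and denominator in Cramer's rule. These involve the pairs $(l_s,r_s)$ of other periods, which can be expanded in turn. Repeating the substitution gives a series indexed by trees, which reaches ever more periods while drawing only a few units from each.

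## 3 Identification and a Preliminary Estimate

Fix known constants $0<c<1\le C$. The factors are nonrandom, $R$ is known, and the distribution of the data may change with $n$ and $T$.

**Assumption MD** (Model).

(i) $(S_i,X_i,\lambda_i,\varepsilon_i)$ are independent and identically distributed across $i$.

(ii) $|\beta|$, $|x_{ij}|$, $|\lambda_i|$ and $|f_t|$ are at most $C$.

(iii) $\Pr(S_i=S)\le C/\binom Tm$ for every $S$.

Part (iii) restricts only the marginal law of $S_i$, not its dependence on $(\lambda_i,X_i)$. For large $T$ it does exclude designs concentrated on few patterns, such as $m$ consecutive periods.

**Assumption ER** (Error). $\mathbb E[\varepsilon_j\mid S,X,\lambda]=0$ and $\mathbb E[\varepsilon_j^2\mid S,X,\lambda]\le C$ for each $j$.

**Assumption CS** (Consistency). For every unit vector $u\in\mathbb R^K$, almost surely,
$$
\sum_{r=2R+1}^m\mu_r\big(\mathbb E[Xuu^\top X^\top\mid S]\big)\ge c .
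$$

This is the population form of Assumption CS(ii) of Higgins (2021), applied to each pattern. It requires $m\ge2R+1$.

**Assumption RC** (Relevance and Connectivity).

(i) $T^{-1}\sum_{s\ne t}f_sf_s^\top\succeq cI_R$ for every $t$.

(ii) There are matrices $\Gamma_t$ with $|\Gamma_t|\le C$ such that $a=\sum_j\Gamma_{t_j}(1,x_j^\top)^\top\in\mathbb R^R$ satisfies, almost surely,
$$
w(S):=\mu_R\big(\tfrac12\mathbb E[a\lambda^\top+\lambda a^\top\mid S]\big)\ge0 .
$$

(iii) $\mathbb E[w(S)\,g_S^\top N_Sg_S]\ge c\,T^{-1}g^\top M_Fg$ for every $g\in\mathbb R^T$.

The vector $a$ is a proxy for the loadings in the manner of Chamberlain (1984). The $\Gamma_t$ need not be known. When $T=m$, parts (ii) and (iii) say that the projection of the loadings on the covariates and a constant has full rank, as in Assumption AE(ii) of Higgins (2021). When $R=1$ and $f_t=1$, part (iii) is a spectral gap for the weighted graph of moves between periods.

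In general, (iii) holds for some constant if (i) holds and both $w(S)$ and $\binom Tm\Pr(S)$ are bounded away from zero. Indeed, by Cauchy–Binet, the average of $g_S^\top N_Sg_S$ over all $S$ is
$$
\binom m{R+1}\binom T{R+1}^{-1}\det(F^\top F)\,g^\top M_Fg .
$$

Let $\mathcal P$ be the class of models satisfying MD, ER, CS and RC. Let $\mathcal V$ be the finite set of products of an entry of $(1,X)$ with an entry of $(1,X,y)$, and define
$$
\|P-P'\|_\square=\max_{\varphi\in\mathcal V}\ \sup_{|g_1|,\dots,|g_m|\le1}\Big|\int\varphi(X,y)\prod_jg_j(t_j)\,d(P-P')\Big| .
$$
Quantities belonging to a model $\tilde P$ carry a tilde.

**Proposition 1** (Identification). *For each $\omega>0$ there is $\eta>0$, not depending on $T$, with the following property. If $P,\tilde P\in\mathcal P$ and $\|P-\tilde P\|_\square\le\eta$, then $|\beta-\tilde\beta|\le\omega$ and $\|A_0f-\tilde f\|_2\le\omega$ for some bounded matrix $A_0$.*

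Let $\hat P$ be the empirical law of the first $\lfloor n/2\rfloor$ units. The preliminary estimate is a model $\tilde P\in\mathcal P$ that minimises $\|\hat P-\tilde P\|_\square$ to within $1/n$. The distance depends on finitely many moments, so the choice can be made measurably from a countable dense subset.

**Proposition 2** (Preliminary Estimate). *For each $\eta>0$ there are constants $\rho_\eta$ and $C_\eta$ such that $\Pr(\|\tilde P-P\|_\square>\eta)\le C_\eta/n$ for all $P\in\mathcal P$ and $n\ge\rho_\eta T$.*

With $n/T$ bounded, these results only place $\tilde\beta$ within a small constant of $\beta$. The next section gives an exact series for the difference.

## 4 Asymptotic Expansion

Treat $\tilde P$ as fixed. The unknown is $z=(\delta,\zeta,\Delta)$, where
$$
b=\tilde\beta+\delta,\qquad l_t=1+\zeta_t,\qquad r_t=l_t\tilde f_t+\Delta_t .
$$
Norms of $z$ are those of $t\mapsto z_t=(\delta,\zeta_t,\Delta_t)$. Let $Z(z)$ be the corresponding matrix $Z$. Let $Z_j(z,\xi)$ be the same matrix with row $j$ replaced by $(y_j-x_j^\top b,\ \tilde f_{t_j}^\top+\xi^\top)$.

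**Equations for one period.** Define $h_t(z)\in\mathbb R^R$ and $G_t(z)\in\mathbb R^{R\times R}$ by
$$
h_t(z)-G_t(z)\xi=T\,\mathbb E\Big[\sum_j1\{t_j=t\}\,\tilde a\,D\big(e_j,Z_j(z,\xi)\big)\Big].
$$
Let $\tilde G_t$ be $G_t(0)$ computed under $\tilde P$, and let $\tilde G$ denote multiplication by $\tilde G_t$ at each $t$. Put $L_t=\det(\tilde G_t^{-1}G_t)$ and
$$
\zeta^\circ_t=-(1-L_t)^2,\qquad \Delta^\circ_t=(2-L_t)\operatorname{adj}(\tilde G_t^{-1}G_t)\,\tilde G_t^{-1}h_t . \tag{4.1}
$$
Thus $\Delta_t^\circ$ and $1+\zeta_t^\circ$ are the numerator and denominator of Cramer's rule, both multiplied by $2-L_t$. The multiplier keeps the denominator close to one under iteration.

**Linear operators.** Let $\Pi$ be the orthogonal projection on functions of the form $t\mapsto A\tilde f_t$. Define $\mathcal H$ and $\mathcal X$ by
$$
(\mathcal H\Delta+\mathcal X\delta)_t=T\,\tilde{\mathbb E}\Big[\sum_j1\{t_j=t\}\,\tilde a\,e_j^\top\tilde N_S(\Delta_S\lambda+X\delta)\Big]+(\Pi\Delta)_t .
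$$
For matrices $V$ with $|V|^2\le C_Q$, where $C_Q$ is a sufficiently large constant, let $Q(V)=(I_m-VV^\top/C_Q)^q$. This is a polynomial substitute for $M_V$:
$$
M_V\preceq Q(V)\preceq I_m,\qquad |Q(V)V|\le(C_Q/q)^{1/2}. \tag{4.2}
$$
For $u$ in a finite net of the unit sphere of $\mathbb R^K$, put $g^u=-\mathcal H^{-1}\mathcal Xu$ and $v_u=Q(\tilde F_S,g^u_S)\tilde N_SXu$. Define $\mathcal W$, $\mathcal U$ and $J$, with one row for each $u$, by
$$
(\mathcal W\Delta+\mathcal U\delta)_u=\tilde{\mathbb E}\big[v_u^\top\tilde N_S(\Delta_S\lambda+X\delta)\big],\qquad J=\mathcal U-\mathcal W\mathcal H^{-1}\mathcal X .
$$
Lemma A in the appendix shows that the inverses exist, and fixes the integer $q$ and the net.

**The map.** Let
$$
E_1(z)=\tilde G(\Delta-\Delta^\circ(z))+\Pi\Delta,\qquad E_2(z)_u=-\mathbb E\,D(v_u,Z(z)),
$$
put $d(z)=J^+\big(E_2(z)-\mathcal W\mathcal H^{-1}E_1(z)\big)$, and define
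$$
\Phi(z)=\Big(\delta-d(z),\ \ \zeta^\circ(z),\ \ \Delta-\mathcal H^{-1}\big(E_1(z)-\mathcal Xd(z)\big)\Big).
$$
This is a Newton step with the Jacobian of the preliminary model. It is a polynomial in $z$, and is known apart from the expectations under $P$.

To describe its form, let $[z_t]$ stand for either 1 or one coordinate of $(\zeta_t,\Delta_t)$. Let $[\delta]$ stand for a product, possibly empty, of coordinates of $\delta$. A *local average*, anchored at position $j$, is
$$
\mathcal A_t(z)=T\,\mathbb E\Big[1\{t_j=t\}\,\varphi(X,y)\prod_kg_k(t_k)\prod_{k\ne j}[z_{t_k}]\Big],
$$
with $\varphi\in\mathcal V$ and the $g_k$ known and bounded. A *monomial* has one of the forms
$$
\text{(I)}\quad g(t)\,[\delta]\prod_p\mathcal A^p_t(z),\qquad\qquad
\text{(II)}\quad[\delta]\,\frac1T\sum_sg(t,s)\,[z_s]\prod_p\mathcal A^p_s(z),
$$
with $g$ known and bounded. The products may be empty.

**Proposition 3** (Structure). *Each coordinate of $\Phi(z)_t$ is a sum of a bounded number of monomials. The degree of each, and its number of local averages, are at most a constant $d_0$. The $\delta$-coordinates use only type (II), with $g$ free of $t$. If $P=\tilde P$, then $\Phi$ has no constant or linear term.*

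The essential point is that type (I) contains no factor $[z_t]$. Substituting $\Phi$ into itself therefore does not accumulate local averages at a single period.

Number the factors of $z$ in each monomial, so that $\Phi(z)=\sum_{d\le d_0}\Phi_d(z,\dots,z)$ with $\Phi_d$ multilinear. For an ordered rooted tree $\tau$ whose root has subtrees $\tau_1,\dots,\tau_d$, define
$$
z(\tau)=\Phi_d\big(z(\tau_1),\dots,z(\tau_d)\big),
$$
where $\Phi_d=0$ for $d>d_0$. Let $\delta(\tau)$ be the $\delta$-coordinate of $z(\tau)$, and $|\tau|$ the number of nodes.

**Proposition 4** (Expansion). *There is a constant $\eta_0>0$ such that, if $P,\tilde P\in\mathcal P$ and $\|P-\tilde P\|_\square\le\eta_0$, then*
$$
\beta=\tilde\beta+\sum_\tau\delta(\tau),\qquad \sum_{|\tau|=k}|\delta(\tau)|\le8^{-k}.
$$

## 5 Asymptotic Distribution

Expanding into monomials writes $\delta(\tau)$ as a sum of integrals $\int H\,dP^{\otimes s}$. Each known function $H(W_1,\dots,W_s)$ is obtained by replacing every expectation under $P$ by evaluation at a separate unit.

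Fix an integer $B\ge2$ and let $\nu=n/(4B)$. From the units not used for $\tilde P$, form $B$ disjoint batches with independent Poisson($\nu$) sizes. In batch $b$, estimate each integral by
$$
\nu^{-s}\sum_{i_1,\dots,i_s\text{ distinct}}H(W_{i_1},\dots,W_{i_s}), \tag{5.1}
$$
and call the resulting sum $\hat\delta_b(\tau)$. With $k_n=\lceil\log n\rceil$, define
$$
\hat\beta_b=\tilde\beta+\sum_{|\tau|\le k_n}\hat\delta_b(\tau),\qquad\hat\beta=\frac1B\sum_{b=1}^B\hat\beta_b .
$$
If the batches need more units than are available, an event of exponentially small probability, set each $\hat\beta_b=\tilde\beta$.

**Theorem 1** ($\sqrt n$ Consistency). *There are constants $\rho_0$, $n_0$ and $C_0$, depending only on $m,K,R,c,C,B$, such that for $n\ge n_0$, $m\le T\le n/\rho_0$ and $x>0$,*
$$
\sup_{P\in\mathcal P}\Pr\big(\sqrt n\,|\hat\beta-\beta|>x\big)\le C_0\big(x^{-2}+n^{-1}\big).
$$

The rate cannot be improved: with normal errors, the information about $\beta$ is $O(n)$ even if loadings and factors are observed.

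**Assumption AD** (Asymptotic Distribution). Conditionally on $(S,X,\lambda)$, the variance of $\varepsilon$ is at least $cI_m$, and each moment of $|\varepsilon|$ is bounded uniformly in $n$.

**Theorem 2** (Asymptotic Distribution). *Let MD, ER, CS, RC and AD hold, let $n\to\infty$ with $m\le T\le n/\rho_0$, and let $u$ be a unit vector. There is a sequence $\sigma_n$, depending on $P$ and $\tilde P$ and bounded away from zero and infinity with probability approaching one, such that*
$$
\frac{\sqrt n\,u^\top(\hat\beta-\beta)}{\sigma_n}\xrightarrow{d}\mathcal N(0,1).
$$
*Moreover, with $\hat s^2=\sum_b\{u^\top(\hat\beta_b-\hat\beta)\}^2/\{B(B-1)\}$, the ratio $u^\top(\hat\beta-\beta)/\hat s$ converges in distribution to Student's $t_{B-1}$.*

The limit has no bias term, whether $T$ is fixed or proportional to $n$. Studentising by batches follows Ibragimov and Müller (2010).

## 6 Further Matter

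### 6.1 The Number of Units per Period

**Theorem 3** (Impossibility). *Let $K=R=1$, $m\ge3$ and $c\le1/2$. If $n/T\le(4mc)^{-2}$, then every estimator $\check\beta$ satisfies*
$$
\sup_{P\in\mathcal P}\Pr\big(|\check\beta-\beta|\ge c/8\big)\ge2/5 .
$$

The minimax error therefore falls from order one to order $n^{-1/2}$ as $n/T$ passes between two constants. The threshold must grow as the factors become weaker, that is, as $c\to0$.

**Remark.** The requirement $m\ge2R+1$ cannot be relaxed in general. Let $K=1$ and $T=m=2R$, and choose $F,F'$ with $(F,F')$ nonsingular. Any covariate vector can be written $X=F\lambda-F'\lambda'$. Then $y=F\lambda+\varepsilon=X+F'\lambda'+\varepsilon$, so slopes zero and one are observationally equivalent.

### 6.2 A Lagged Outcome

Add $\alpha y_{i,j-1}$ to (1.1), with $|\alpha|\le C$. Let $y_{i0}$ be observed, be included in MD(i), and satisfy the same conditional moment bounds as the errors. It may be endogenous. Let $\Psi$ be the $m\times m$ matrix with entries $\alpha^{j-1-k}1\{k<j\}$, and put $X^*=(\Psi X\beta,X)$. The first column of $X^*$ is the internal instrument of Higgins (2021).

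**Corollary** (Dynamic Model). *Suppose CS holds with $X^*$ in place of $X$ and the sum starting at $2R+2$. Suppose also that the variance bound in AD holds conditionally on $y_0$ as well. Then Theorems 1 and 2 hold for $(\alpha,\beta^\top)^\top$, with the estimator modified as in Appendix A.6.*

## 7 Conclusion

The slope in a short panel with interactive effects can be estimated at the parametric rate when each period is thinly observed and units sort into periods in an unknown way. What is needed is a sufficiently large constant number of units per period. Three questions remain open: the exact threshold, the smallest attainable variance, and whether a computationally simple estimator has the same properties.

## Appendix A. Proofs

Let $\kappa(W)=1+|y|$. By MD and ER, for each pattern $S'$,
$$
\mathbb E\big[\kappa(W)^2\,1\{S=S'\}\big]\lesssim T^{-m}. \tag{A.1}
$$

Under $\tilde P$, subtract from the first column of $Z(z)$ the remaining columns multiplied by $\lambda$. Its $j$-th entry then has conditional mean $-l_{t_j}x_j^\top\delta-\Delta_{t_j}^\top\lambda$. By (2.2), for $v$ a function of $(S,X)$,
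$$
\tilde{\mathbb E}\,D(v,Z(z))=-\tilde{\mathbb E}\big[v^\top\tilde N_S(\Delta_S\lambda+X\delta)\big]+\text{terms of degree at least two in } z. \tag{A.2}
$$
In particular, $\tilde G_t=T\,\tilde{\mathbb E}[\sum_j1\{t_j=t\}(\tilde N_S)_{jj}\,\tilde a\lambda^\top]$.

### A.1 The Linear Operators

**Lemma A.** *Let $\tilde P\in\mathcal P$.*

*(i) $\tilde G_t^{-1}$ is bounded, $\mathcal H^{-1}-\tilde G^{-1}$ has a bounded kernel, and $\tilde{\mathbb E}\det(\tilde F_S^\top\tilde F_S)\gtrsim1$.*

*(ii) Let $P\in\mathcal P$ have $\|P-\tilde P\|_\square$ below a small constant. Let $g$ be bounded and $\mathbb R^R$-valued, let $|u|=1$, and put $v=Q(\tilde F_S,g_S)\tilde N_SXu$. Then, uniformly in $q$,*
$$
\mathbb E[v^\top\tilde N_SXu]\gtrsim1,\qquad\big|\mathbb E[v^\top\tilde N_Sg_S\lambda]\big|\lesssim q^{-1/2}.
$$

*(iii) The integer $q$ and the net can be chosen, depending only on the constants, so that $J^+J=I_K$ and $J^+$ is bounded.*

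*Proof.* (i) The matrix $\Delta_S^\top\tilde N_S\Delta_S$ is positive semidefinite, so RC gives
$$
\langle\Delta,(\mathcal H-\Pi)\Delta\rangle=\tilde{\mathbb E}[\tilde a^\top\Delta_S^\top\tilde N_S\Delta_S\lambda]\ge\tilde{\mathbb E}\big[\tilde w(S)\operatorname{tr}(\Delta_S^\top\tilde N_S\Delta_S)\big]\ge c\|\Delta-\Pi\Delta\|_2^2 .
$$
Hence $\langle\Delta,\mathcal H\Delta\rangle\ge c\|\Delta\|_2^2$, and $\mathcal H^{-1}$ is bounded in $\|\cdot\|_2$.

Take $\Delta$ equal to $\xi$ at $t$ and zero elsewhere. The display and RC(i) give
$$
\xi^\top\tilde G_t\xi\ge c\big(1-\tilde f_t^\top(\tilde F^\top\tilde F)^{-1}\tilde f_t\big)|\xi|^2\gtrsim|\xi|^2 .
$$
So $\tilde G_t^{-1}$ is bounded. Averaging over $t$ gives $1\lesssim\tilde{\mathbb E}\operatorname{tr}\tilde N_S=(m-R)\tilde{\mathbb E}\det(\tilde F_S^\top\tilde F_S)$.

By MD(iii) and RC(i), $\mathcal K=\mathcal H-\tilde G$ has a bounded kernel. Equivalently, it is bounded from $\|\cdot\|_1$ to $\|\cdot\|_\infty$. The same is then true of
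$$
\mathcal H^{-1}-\tilde G^{-1}=-\tilde G^{-1}\mathcal K\tilde G^{-1}+\tilde G^{-1}\mathcal K\mathcal H^{-1}\mathcal K\tilde G^{-1}.
$$

(ii) Let $V=(\tilde F_S,g_S)$, which has $2R$ columns and depends only on $S$. By (4.2),
$$
\tilde N_SQ(V)\tilde N_S\succeq\det(\tilde F_S^\top\tilde F_S)^2M_V .
$$
By CS, the first expectation is at least $c\,\mathbb E\det(\tilde F_S^\top\tilde F_S)^2$. The integrand is a sum of boundedly many products of bounded functions of single periods. Its expectations under $P$ and $\tilde P$ therefore differ by $\lesssim\|P-\tilde P\|_\square$, and (i) gives the first claim.

The polynomial formula for $\tilde N_S$ shows that $\tilde N_Sg_S$ is $V$ times a bounded matrix. The second claim follows from (4.2).

(iii) By (i), $g^u$ is bounded. Row $u$ of $J$, applied to $u$, equals $\tilde{\mathbb E}[v_u^\top\tilde N_S(Xu+g^u_S\lambda)]$. By (ii) with $P=\tilde P$, this is $\gtrsim1$ when $q$ is a large constant. The rows of $J$ are bounded, so a sufficiently fine net gives $|J\delta|\gtrsim|\delta|$ for all $\delta$. ∎

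### A.2 Proofs of Propositions 1 and 2

*Proposition 1.* In this proof $q$ is a free parameter, and $C_q$ denotes a constant depending on it.

Write $\beta-\tilde\beta=|\beta-\tilde\beta|u$, and take $v$ from Lemma A(ii) with $g=f$. The variable $v^\top\tilde N_S(y-X\tilde\beta)$ has mean zero under $\tilde P$. Its mean under $P$ is therefore at most $C_q\eta$ in absolute value. That mean equals
$$
|\beta-\tilde\beta|\,\mathbb E[v^\top\tilde N_SXu]+\mathbb E[v^\top\tilde N_SF_S\lambda].
$$
Hence $|\beta-\tilde\beta|\lesssim C_q\eta+q^{-1/2}$.

Next consider $a^\top F_S^\top Q(\tilde F_S)(y-X\tilde\beta)$, where $a$ is the proxy of $P$. Under $\tilde P$ its mean is $O(q^{-1/2})$, by (4.2). Under $P$ its mean is at least $\mathbb E[w(S)\operatorname{tr}(F_S^\top M_{\tilde F_S}F_S)]-O(|\beta-\tilde\beta|)$. Therefore
$$
\mathbb E\big[w(S)\operatorname{tr}(F_S^\top M_{\tilde F_S}F_S)\big]\lesssim C_q\eta+q^{-1/2}.
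$$
If $F_S$ has rank $R$, then
$$
\operatorname{tr}(M_{F_S}P_{\tilde F_S})\le R-\operatorname{tr}(P_{F_S}P_{\tilde F_S})=\operatorname{tr}(M_{\tilde F_S}P_{F_S})\le\frac{\operatorname{tr}(F_S^\top M_{\tilde F_S}F_S)}{\mu_R(F_S^\top F_S)} .
$$
Since $\det(F_S^\top F_S)\lesssim\mu_R(F_S^\top F_S)$, it follows that
$$
\operatorname{tr}(\tilde F_S^\top N_S\tilde F_S)\lesssim\operatorname{tr}(F_S^\top M_{\tilde F_S}F_S).
$$
This also holds when $F_S$ is rank deficient, since then $N_S=0$.

Apply RC(iii) to each column of $\tilde F$. This gives $\|A_0f-\tilde f\|_2^2\lesssim C_q\eta+q^{-1/2}$, where $A_0=\tilde F^\top F(F^\top F)^{-1}$ is bounded. Choose $q$ large and then $\eta$ small. ∎

*Proposition 2.* The supremum in $\|\hat P-P\|_\square$ is attained at functions $g_j$ with values $\pm1$. It is thus a maximum over $2^{mT}|\mathcal V|$ averages, whose summands are $\lesssim\kappa(W)$. Symmetrisation and the maximal inequality for Rademacher sums give
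$$
\mathbb E\|\hat P-P\|_\square\lesssim\sqrt{T/n}.
$$
The Efron–Stein inequality bounds the variance by $O(1/n)$. Since $\|\tilde P-P\|_\square\le2\|\hat P-P\|_\square+1/n$, Chebyshev's inequality completes the proof. ∎

### A.3 Proofs of Propositions 3 and 4

*Proposition 3.* The function $D$ is affine in each row of $Z$ and linear in its first column, and $\tilde a$ is linear in $(1,X)$. Row $j$ of $Z_j$ does not contain $(\zeta_{t_j},\Delta_{t_j})$. So the entries of $h_t$ and $G_t$ are sums of terms $[\delta]\mathcal A_t$, and $\zeta^\circ$ and $\Delta^\circ$ are sums of type (I) monomials.

Splitting the expectation according to $t_1=s$ shows that $E_2$ is of type (II). The operators $\Pi$ and $\mathcal W$ have bounded kernels, and $\|\mathcal X\delta\|_\infty\lesssim|\delta|$. By Lemma A, $d(z)$ is of type (II). The last coordinate of $\Phi$ equals
$$
\Delta^\circ-\tilde G^{-1}\Pi\Delta-(\mathcal H^{-1}-\tilde G^{-1})E_1+\mathcal H^{-1}\mathcal Xd .
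$$
The term $\Delta_t$ has cancelled, and everything after $\Delta^\circ$ is of type (II).

Now let $P=\tilde P$. Then $L_t(0)=1$ and $h_t(0)=0$, so $\zeta^\circ$ has no constant or linear term, and $\Delta^\circ$ agrees with $\tilde G^{-1}h$ to first order. By (A.2), the linear part of $h$ is $\tilde G\Delta-(\mathcal H-\Pi)\Delta-\mathcal X\delta$. To first order, therefore,
$$
E_1=\mathcal H\Delta+\mathcal X\delta,\qquad E_2=\mathcal W\Delta+\mathcal U\delta,\qquad d=\delta,\qquad\Phi=0 .\qquad∎
$$

*Proposition 4. Step 1: norms.* By (A.1), the supremum norm of a local average is bounded by a constant times the product of the $\|\cdot\|_1$ norms of its arguments. Hence, for a constant $C_1\ge1$ and all $d$,
$$
\|\Phi_d(z^1,\dots,z^d)\|_\infty\le C_1\prod_p\|z^p\|_1 . \tag{A.3}
$$

Let $\eta=\|P-\tilde P\|_\square$. By the definition of this distance, replacing $P$ by $\tilde P$ changes a local average with bounded arguments by $O(\eta)$ in $\|\cdot\|_1$. Make this replacement in one local average at a time and use the last claim of Proposition 3. This gives $\|\Phi_0\|_1\lesssim\eta$ and $\|\Phi_1z\|_1\lesssim\eta\|z\|_\infty$.

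Interpolate with (A.3), using the Riesz–Thorin theorem coordinate by coordinate and reading $\delta$ as an average over $t$. The result is
$$
\|\Phi_0\|_2\lesssim\sqrt\eta,\qquad\|\Phi_1z\|_2\lesssim\sqrt\eta\,\|z\|_2 .
$$

Choose a constant $r_0$ with $C_1\sum_{d=2}^{d_0}d\,r_0^{d-1}\le1/4$, and put $\vartheta=\min\{1/32,r_0/8\}/C_1$. For $\eta$ small, $\Phi_0$ and $\Phi_1$ have norm at most $\vartheta^2$ in $\|\cdot\|_2$. Then $\Phi$ has Lipschitz constant at most $1/2$ on the ball $\|z\|_2\le r_0$, and so at most one fixed point there.

*Step 2: the series.* In a tree with $k$ nodes, at least $k/2$ nodes have at most one child. Thus $\|z(\tau)\|_2\le(C_1\vartheta)^k\le32^{-k}$. There are at most $4^k$ ordered trees with $k$ nodes, which gives the stated bound. The series $\sum_\tau z(\tau)$ converges absolutely and has norm at most $8C_1\vartheta\le r_0$. By multilinearity it is a fixed point of $\Phi$.

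*Step 3: a fixed point with the true slope.* Let $\varrho$ be a small constant. By Proposition 1, for $\eta$ small, $|\beta-\tilde\beta|\le\varrho$ and the bounded function $f^*=A_0f$ satisfies $\|f^*-\tilde f\|_2\le\varrho$. For $\|\zeta\|_2\le\varrho$ and $l=1+\zeta$, define
$$
A(\zeta)=\Big(\sum_tl_t\tilde f_t\tilde f_t^\top\Big)\Big(\sum_tl_tf^*_t\tilde f_t^\top\Big)^{-1},\qquad\xi_t=A(\zeta)f_t^*-\tilde f_t,
$$
and let $z_\zeta=(\beta-\tilde\beta,\ \zeta,\ l\xi)$. By RC(i), $|A(\zeta)-I|\lesssim\varrho$, and so $\|z_\zeta\|_2\lesssim\varrho$.

The choice of $A(\zeta)$ gives $\Pi(l\xi)=0$. At $z_\zeta$ one has $r_t=l_tA(\zeta)A_0f_t$, so (2.1) yields
$$
E_2(z_\zeta)=0,\qquad h_t(z_\zeta)=G_t(z_\zeta)\xi_t .
$$
Substituting in (4.1) gives
$$
\Delta^\circ_t(z_\zeta)=(2-L_t)L_t\,\xi_t=\big(1+\zeta_t^\circ(z_\zeta)\big)\xi_t .
$$
It therefore suffices to solve $\zeta^\circ(z_\zeta)=\zeta$, for then $E_1(z_\zeta)=0$ and $\Phi(z_\zeta)=z_\zeta$.

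As in Step 1, $L(0)$ is bounded, $\|1-L(0)\|_1\lesssim\eta$, and $\|L(z_\zeta)-L(0)\|_\infty\lesssim\varrho$. Hence
$$
\|\zeta^\circ(z_\zeta)\|_2\lesssim\sqrt\eta+\varrho^2 .
$$
Choose $\varrho$, and then $\eta_0$, so that the left side is at most $\varrho$ and $\|z_\zeta\|_2\le r_0$. Brouwer's theorem gives a solution $\zeta$. By uniqueness, $z_\zeta=\sum_\tau z(\tau)$. Comparing $\delta$-coordinates proves the result. ∎

The same proof applies, with different constants, when $P$ satisfies the assumptions only with $(c/2,2C)$. From now on $\eta_0$ is small enough to cover this case too.

### A.4 Proof of Theorem 1

Condition on a preliminary estimate with $\|\tilde P-P\|_\square\le\eta_0/2$. By Proposition 2, this event has probability $1-O(1/n)$ if $\rho_0$ is large. Outside a further event of exponentially small probability, the batches coincide with independent Poisson processes of intensity $\nu P$. It suffices to work with those processes.

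Two standard facts are used (Last and Penrose, 2018, Chapters 4 and 12). First, (5.1) has mean $\int H\,dP^{\otimes s}$. Proposition 4 then bounds the bias of $\hat\beta_b$ by $8^{-k_n}\le n^{-2}$.

Second, (5.1) minus its mean is a sum of terms $I(H_{\mathcal J})$, one for each nonempty $\mathcal J\subseteq\{1,\dots,s\}$. Here $H_{\mathcal J}$ is $H$ with the arguments outside $\mathcal J$ integrated against $P$. The map $I$, a normalised multiple Wiener–Itô integral, is linear. For a function $g$ of $j$ arguments,
$$
\mathbb E\,I(g)^2=\nu^{-j}\sum_\pi\int g(W_1,\dots,W_j)\,g(W_{\pi(1)},\dots,W_{\pi(j)})\,dP^{\otimes j}, \tag{A.4}
$$
where $\pi$ runs over all permutations. It remains to bound the variance, one coordinate at a time. The constants $C_2,\dots,C_6$ below do not depend on $\rho_0$.

*Step 1: diagrams.* A *diagram* is a tree with one monomial chosen at each node. Each local average in it is a *slot*, and corresponds to one argument of $H$.

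Every period index in a diagram is either a non-anchor position of a slot, or the summation index of a type (II) monomial. In either case it is passed to at most one child. If that child is of type (I), its slots are anchored at the index, but it passes the index no further. If the child is of type (II), it uses a fresh index. So each index is shared by at most $d_1=2d_0+1$ slots, and the incidence graph of slots and indices is a forest.

Call the slots in $\mathcal J$ *marked*, and let $j=|\mathcal J|$. Wherever $p\ge2$ marked slots share an index, join them by a tree of $p-1$ *links*. Each link asserts that the two corresponding periods are equal. The links form a forest on $\mathcal J$, so their number $\ell$ is at most $j-1$. Put
$$
\chi_{\mathcal J}=T^{\ell}\,1\{\text{all links hold}\}\prod_{p\in\mathcal J}\kappa(W_p).
$$

Now take absolute values throughout the diagram. By (A.1), an unmarked slot is at most a constant times a uniform average over its non-anchor positions. A marked slot contributes a constant times $\kappa(W)\,T\,1\{\text{its anchor equals the index}\}$. If the index is averaged over, this removes one factor $T$. Otherwise the index is fixed by a marked parent slot. In both cases one factor $T$ remains for each link. Hence, for a diagram with $k$ nodes,
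$$
|H|_{\mathcal J}\le C_2^k\,\chi_{\mathcal J}. \tag{A.5}
$$

*Step 2: keeping the small factors.* Fix a tree with $k$ nodes. A *marking* specifies the nodes that contain marked slots, the monomials at those nodes, and which of their slots are marked. There are at most $2^kC_3^j$ markings with $j$ marked slots.

For a given marking, sum $H_{\mathcal J}$ over the monomials at all unmarked nodes. This restores the operators $\Phi_d$ at those nodes. Call the sum $g$, and bound it from the leaves upwards as follows.

- For a maximal connected set of marked nodes, apply the argument for (A.5). It bounds the $\|\cdot\|_1$ norm of the value at the top by the product of a constant for each node, the set's share of $\chi_{\mathcal J}$, and the $\|\cdot\|_\infty$ norms of the values of its unmarked children. No link joins two different such sets.
- At an unmarked node with a marked parent or child, use (A.3). It takes inputs in $\|\cdot\|_1$ and returns a bound in $\|\cdot\|_\infty$.
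- At every other node, use the norm of $\Phi_d$ in $\|\cdot\|_2$.

These bounds fit together because $\|\cdot\|_1\le\|\cdot\|_2\le\|\cdot\|_\infty$. The first two cases cover at most $(d_0+2)j$ nodes. So at least $k/2-(d_0+2)j$ nodes still contribute a factor $\vartheta^2$. As $\vartheta$ is a constant,
$$
|g|\le32^{-k}C_4^j\,\chi_{\mathcal J}. \tag{A.6}
$$

*Step 3: permutations.* Insert (A.6) in (A.4). By (A.1), at the cost of a constant for each argument, the $\kappa^2$ factors may be dropped and all $mj$ periods taken independent and uniform.

The links of the first copy of $g$ then hold with probability $T^{-\ell}$. They divide the $mj$ periods into classes of size at most $d_1$. If the links of the permuted copy force $e(\pi)$ further mergers of classes, both sets of links hold with probability $T^{-\ell-e(\pi)}$. So
$$
\mathbb E\,I(g)^2\le32^{-2k}C_5^j\,n^{-j}T^\ell\sum_\pi T^{-e(\pi)}. \tag{A.7}
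$$

To count permutations with $e(\pi)=e$, order the marked slots so that each, except the first of its component, has exactly one link to an earlier slot. Assign the values of $\pi$ in this order.

- Each of the $j-\ell$ first slots has at most $j$ choices.
- Each of the $e$ slots whose link causes a merger has at most $j$ choices.
- For any other slot, its linked period must already lie in a given class. Classes never exceed $d_1(e+1)$ elements, which bounds the number of choices.

There are at most $2^j$ ways of deciding which slots cause mergers. Hence
$$
\sum_\pi T^{-e(\pi)}\le(2d_1)^jj^{\,j-\ell}\sum_{e\ge0}(j/T)^e(e+1)^j .
$$

Note that $j\le d_0k_n\le2d_0\log n$. Suppose first that $T\ge\sqrt n$. For large $n$, $j/T\le n^{-1/3}$, and
$$
(e+1)^j\le(12d_0)^j\exp\{ej/(12d_0)\}\le(12d_0)^jn^{e/6}.
$$
So the sum over $e$ is at most $2(12d_0)^j$. If instead $T<\sqrt n$, bound the sum over $\pi$ by $j^j$, and note that $jT/n\le1/\rho_0$ for large $n$.

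In both cases (A.7) is at most $32^{-2k}\rho_0^{-\ell}(j/n)^{j-\ell}$ times the $j$-th power of a constant. Now $j-\ell\ge1$, $j\le2^j$, and $j/n\le1/\rho_0$ for large $n$. Therefore
$$
\mathbb E\,I(g)^2\le32^{-2k}\,C_6^j\,\rho_0^{-(j-1)}\,n^{-1}.
$$

*Step 4: summation.* Add standard deviations over trees and markings. If $\rho_0\ge4C_3^2C_6$, then
$$
\operatorname{sd}\Big(\sum_{|\tau|=k}\hat\delta_b(\tau)\Big)\le\frac{4^k2^k32^{-k}}{\sqrt n}\sum_{j\ge1}C_3^jC_6^{j/2}\rho_0^{-(j-1)/2}\lesssim\frac{4^{-k}}{\sqrt n}. \tag{A.8}
$$
Sum over $k\le k_n$ and apply Chebyshev's inequality. ∎

### A.5 Proof of Theorem 2

Condition as before. All bounds are uniform over the preliminary estimates in question. Let $\sigma_n^2=n\operatorname{Var}(u^\top\hat\beta\mid\tilde P)$, computed for the Poisson processes. It is bounded by (A.8).

*Lower bound on the variance.* Collect the terms with one marked slot into $I(\psi)$. Wiener–Itô integrals of different orders are orthogonal, so $\operatorname{Var}(u^\top\hat\beta_b)\ge\mathbb E\psi^2/\nu$. Every $\varphi\in\mathcal V$ is affine in $y$, so $\psi=\psi_0(S,X)+\psi_1(S,X)^\top y$. By AD, $\mathbb E\psi^2\ge c\,\mathbb E|\psi_1|^2$.

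Let $P_x$ be the model with slope $\beta+xu$ and the same law of $(S,X,\lambda,\varepsilon)$. Let $p(x)$ be the mean of $u^\top\hat\beta_b$ under $P_x$, with $\tilde P$ held fixed. Then $p$ is a polynomial of degree $O(\log n)$, and the product rule gives $p'(0)=\mathbb E[\psi_1^\top Xu]$.

For $|x|$ below a constant, $\|P_x-\tilde P\|_\square\le\eta_0$, and so $|p(x)-u^\top\beta-x|\le n^{-2}$. Markov's inequality for the derivative of a polynomial yields $p'(0)=1+O(n^{-2}\log^2n)$. Thus $\mathbb E|\psi_1|^2\gtrsim1$, and $\sigma_n^2\gtrsim1$.

*Normality.* Take $r$ statistics (5.1) from diagrams with at most $k_0$ nodes, where $r$ and $k_0$ are fixed. By the formula for the mean, their joint moment is a sum over all ways of identifying slots belonging to different diagrams. Each term factorises over the groups of diagrams that the identifications connect. The joint cumulant is therefore the sum over those identifications that connect all $r$ diagrams.

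For such a term, order the diagrams so that each after the first shares $j\ge1$ slots with its predecessors. Integrate out the new slots, starting from the last diagram. By (A.5), each step contributes $O(\nu^{-j}T^{j-1})=O(1/n)$, and leaves powers of $\kappa$ on earlier slots. Under AD, (A.1) holds for every fixed power of $\kappa$, so these only affect constants. The first diagram contributes $O(1)$. Hence the cumulant is $O(n^{1-r})$.

After scaling by $\sqrt n$, the contribution of trees with at most $k_0$ nodes has bounded variance, and its cumulants of order $r\ge3$ tend to zero. Once centred, it is asymptotically normal along any subsequence on which its variance converges. By (A.8), the remaining trees have scaled standard deviation $O(4^{-k_0})$.

Letting $k_0\to\infty$, and recalling that the bias is at most $n^{-2}$, gives the normal limit for each batch. Given $\tilde P$, the batches are independent and identically distributed. Both claims follow. ∎

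### A.6 Proofs for Section 6

*Theorem 3.* Let $p=\sqrt{c/2}$, $\gamma\in\{p/2,p\}$ and $\beta=-p\gamma$. The two slopes differ by $c/4$. Let $f\in\{\pm1\}^T$, let $S$ be uniform, and let $\lambda=\gamma\varsigma$ with $\varsigma$ an independent fair sign. Put $s_j=\varsigma f_{t_j}$. Given these, draw the pairs $(x_j,y_j)\in\{\pm1\}^2$ independently, with probabilities
$$
\tfrac14(1+ps_jx)\{1+y(\beta x+\gamma s_j)\}=\tfrac14\big\{1+s_j\big(px+\gamma(1-p^2)y\big)\big\}.
$$

Then (1.1), MD, ER and RC(i) hold. The sum in CS equals $(1-p^2)(m-2)\ge c$. With $a=\sum_jf_{t_j}x_j$ one has $w(S)=mp\gamma\ge mc/4$. The formula in Section 3 gives $\mathbb E[g_S^\top N_Sg_S]\ge m(m-1)T^{-1}g^\top M_Fg$, so RC(iii) holds. All these models therefore lie in $\mathcal P$.

Let $P_0$ be the law under which all $x_j$ and $y_j$ are independent fair signs, independent of $S$. For fixed $\gamma$, let $\Lambda_f$ be the likelihood ratio of one unit with respect to $P_0$. Put $\omega=p^2+\gamma^2(1-p^2)^2\le c$ and $\bar g=T^{-1}\sum_tf_tf'_t$. By Maclaurin's inequality,
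$$
\mathbb E_0[\Lambda_f\Lambda_{f'}]=\mathbb E\prod_{t\in S}(1+\omega\varsigma f_tf_t')\le\mathbb E(1+\omega\varsigma\bar g)^m\le\cosh(m\omega\bar g)\le e^{m^2c^2\bar g^2/2}.
$$

Now draw $f$ uniformly, and let $f'$ be an independent copy. The $\chi^2$ divergence of the resulting law of the sample from $P_0^{\otimes n}$ is at most
$$
\mathbb E\,e^{nm^2c^2\bar g^2/2}-1\le(1-nm^2c^2/T)^{-1/2}-1\le(15/16)^{-1/2}-1<0.04 .
$$
Each of the two mixtures is thus within $0.1$ of $P_0^{\otimes n}$ in total variation, and so within $0.2$ of the other. Any test between them has an error probability of at least $2/5$. This proves the theorem. ∎

*Corollary.* Include $y_0$ among the entries of $y$ in $\mathcal V$ and $\kappa$. In $Z$, (A.2), $\mathcal X$ and $\mathcal U$, replace the regressor matrix $X$ by $(y_-,X)$, where $y_-$ is the vector of lagged outcomes. With $\iota_\alpha=(\alpha^{j-1})_{j\le m}$, recursive substitution gives
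$$
(y_-,X)\delta=X^*\delta+\delta_1(\Psi F_S\lambda+\iota_\alpha y_0+\Psi\varepsilon).
$$

Assumption CS is used only in Lemma A(ii). There take $v=Q(V)\tilde N_SX^*u$, which is still linear in $X$, and choose $V$ as follows.

- In Proposition 1, take $V=(\tilde F_S,\ F_S+(\alpha-\tilde\alpha)\Psi F_S,\ \iota_\alpha)$.
- In the definition of $v_u$, take $V=(\tilde F_S,\ g_S^u+u_1\tilde\Psi\tilde F_S,\ \iota_{\tilde\alpha})$, and evaluate $X^*$ at the parameters of $\tilde P$.

Each $V$ has $2R+1$ columns, so the modified CS gives the lower bound in Lemma A(ii). The terms in $\lambda$ and $y_0$ are $O(q^{-1/2})$ by (4.2), and the term in $\varepsilon$ has mean zero.

For the variance lower bound, move $(\alpha,\beta)$ along a line with the law of $(S,X,\lambda,\varepsilon,y_0)$ fixed. Then $y$ is a polynomial of bounded degree in the displacement, and its derivative has a bounded second moment. The conditional variance of $y$ given $(S,X,\lambda,y_0)$ is bounded below, because $I+\alpha\Psi$ has a bounded inverse. The remaining steps are unchanged. ∎
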